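# The Posterior Weight in Double Thompson Sampling: Exact Regret and Switching Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the policy update of Double Thompson Sampling in finite average-reward Markov decision processes with unknown transitions. The update retains the current policy with weight $(J_\pi/J^*)^n$, where both average rewards are evaluated in a posterior sample and $n$ counts the use of the policy. We ask how the weight should depend on the count when it alone decides policy changes. For the exponent $n^\alpha$, with $n$ the age of the current policy, we determine the worst-case growth exponents of the Bayesian regret and of the number of switches, for every real $\alpha$. The regret has order $\sqrt T$ exactly when $-1/2\le\alpha\le0$. In this range it is $\tilde O(\sqrt{DSAT}+DS^2A)$ for every prior on models with $S$ states, $A$ actions and bias span at most $D$, which is minimax optimal in leading order. At $\alpha=-1/2$, the expected number of switches is only $\tilde O(S^2A)$. The linear count $\alpha=1$ gives regret of order $T^{3/4}$, but recovers $\sqrt T$ if every sampled policy reaches every state in bounded expected time.

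## 1 Introduction

An agent that learns in a Markov decision process (MDP) without resets must choose both a policy and how long to follow it. Each change of policy has a transient cost, while a policy kept too long wastes what has been learned.

Optimistic algorithms usually change policy when a visit count doubles (Jaksch et al., 2010). Refinements attain the minimax leading regret $\tilde O(\sqrt{DSAT})$ (Zhang & Ji, 2019; Boone & Zhang, 2024; Zamir et al., 2026).

For Thompson sampling the timing is more delicate, because the lifetime of a sample can be correlated with its value (Osband & Van Roy, 2016). TSDE (Ouyang et al., 2017) and Continuing PSRL (Xu et al., 2024) replace their sample at least order $\sqrt T$ times, and have published Bayesian regret bounds $\tilde O(DS\sqrt{AT})$. Theocharous et al. (2018) use logarithmically many switches under additional parametric and concentration assumptions. Goo & Hong (2026) obtain minimax regret for arbitrary priors in the episodic setting, where switching times are given.

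Shi et al. (2022) proposed Double Thompson Sampling, which adds a different mechanism. It mixes the previous policy with a sampled optimal policy, giving the former a *posterior weight* of the form $(J_\pi/J^*)^{\mathrm{count}}$. Their analysis bounds the reciprocal of this weight by a quantity that is negative for large $T$, so we use none of its conclusions.

In this paper, we ask whether the weight can replace the usual stopping criteria, and which power $\alpha$ of the count it should use. Up to logarithms, the worst-case regret is $T^{\rho(\alpha)}$ and the worst-case expected number of switches is $T^{\sigma(\alpha)}$, where

| Range | $\rho(\alpha)$ | $\sigma(\alpha)$ |
|---|---|---|
| $\alpha\le-1$ | $1$ | $0$ |
| $-1\le\alpha\le-1/2$ | $-\alpha$ | $0$ |
| $-1/2\le\alpha\le0$ | $1/2$ | $\frac{1+2\alpha}{2+2\alpha}$ |
| $\alpha\ge0$ | $\frac{1+2\alpha}{2+2\alpha}$ | $\frac{1+2\alpha}{2+2\alpha}$ |

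At $\alpha=-1/2$, our leading regret term improves on those of TSDE and Continuing PSRL by a factor $\sqrt{DS}$, and the number of switches is polylogarithmic in $T$. To our knowledge, no earlier posterior sampling method has both guarantees for arbitrary priors. The saving is in policy changes: the algorithm still draws samples frequently.

The main difficulty is that an accepted sample does not have the posterior distribution, since acceptance depends on the sample. We handle this with a potential that counts records of the sampled optimal value. The same record phenomenon underlies pure adaptive search (Zabinsky & Smith, 1992). Switching with a probability determined by regret or loss appears, under full information, in Hart & Mas-Colell (2000) and Geulen et al. (2010). Our variance estimate adapts the decomposition of Goo & Hong (2026), which builds on Azar et al. (2017).

## 2 Preliminaries

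### 2.1 Notations

The MDP has $S$ states, $A$ actions, a fixed initial state and known rewards $r(s,a)\in[1,2]$. Rewards in $[0,1]$ can be shifted by one, which preserves regret and makes ratios of average rewards well defined. The transition kernel $\theta_*$ is drawn from an arbitrary known prior on a Borel set $\Theta$.

Write $\theta f(s,a)=\sum_{s'}\theta(s'|s,a)f(s')$, $\operatorname{sp}(f)=\max f-\min f$ and $r_t=r(s_t,a_t)$. Let $N_t(s,a)$ count the visits to $(s,a)$ before time $t$. Put
$$\iota=\log(SAT),\qquad d=S^2A.$$
The symbol $\lesssim$ hides constants depending at most on $\alpha$, and these are absolute for $\alpha\in[-1,0]$. The symbols $\tilde O,\tilde\Omega$ also hide powers of $\iota$.

### 2.2 Problem Setting

Fix an integer $D\ge1$. The first assumption holds throughout.

**Assumption 2.1 (Bounded bias).** For each $\theta\in\Theta$ there are a number $J^*(\theta)$ and a function $b_\theta$ with values in $[0,D]$ such that
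$$J^*(\theta)+b_\theta(s)=\max_a\{r(s,a)+\theta b_\theta(s,a)\}.\tag{1}$$

This covers weakly communicating MDPs with optimal bias span at most $D$, and hence MDPs of diameter at most $D$. Fix measurable choices of $b_\theta$ and of a maximizing policy $\pi_\theta$, and write $b_*=b_{\theta_*}$. The Bayesian regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(J^*(\theta_*)-r_t\big).$$
In terms of the Bellman gap $\zeta(s,a)=J^*(\theta_*)+b_*(s)-r(s,a)-\theta_*b_*(s,a)\ge0$,
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\zeta(s_t,a_t)+\mathbb E[b_*(s_{T+1})-b_*(s_1)].\tag{2}$$

The next two assumptions are used only where stated.

**Assumption 2.2 (One reachable state).** For all $\theta,\vartheta\in\Theta$, the chain of $\pi_\vartheta$ in $\theta$ has a state that is reached from every state in expected time at most $D$.

Let $P$ be such a chain, and denote its average reward by $J_{\pi_\vartheta}(\theta)$. Every function $f$ with stationary mean $c$ can be written as
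$$f=c+u-Pu,\qquad \operatorname{sp}(u)\le D\operatorname{sp}(f).\tag{3}$$
Indeed, take $u(s)$ to be the expected sum of $f-c$, starting at $s$, before the distinguished state is hit.

**Assumption 2.3 (All states reachable).** In each of these chains, every state is reached from every state in expected time at most $D$.

This is the strict reading of the transition-time assumption of Shi et al.

## 3 Method

Divide $T=Km$ steps into $K\ge2$ blocks of length $m$. Fix $\alpha\in\mathbb R$ and set
$$\lambda(n)=\lceil n/S\rceil^{\alpha}.$$
The quantity $G_j(\theta)$, defined below, evaluates the current policy in model $\theta$.

**Algorithm 1 (Sampling with a posterior weight).** Draw $\vartheta_1$ from the prior and set $n_1=1$. For $j=1,\dots,K$:

1. Follow $\pi_j=\pi_{\vartheta_j}$ for $m$ steps.
2. Draw $\theta_j$ from the current posterior $\nu_j$.
3. Compute $W_j=\min\{1,G_j(\theta_j)/J^*(\theta_j)\}^{\lambda(n_j)}$.
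4. With probability $W_j$, set $(\vartheta_{j+1},n_{j+1})=(\vartheta_j,n_j+1)$. Otherwise *switch*, setting $(\vartheta_{j+1},n_{j+1})=(\theta_j,1)$.

Let $X_j$ indicate a switch after block $j$, and put $M=1+\mathbb E\sum_jX_j$. A *run* is a maximal sequence of blocks with no switch between them. The expected number of runs is at most $M$.

### 3.1 Update Rule

The next policy has conditional law $W_j\delta_{\pi_j}+(1-W_j)\delta_{\pi_{\theta_j}}$. This is our precise version of the mixture of Shi et al. We remove their stopping criteria, cap the weight at one, test once per block, and restart the count at each switch. Remark 4.7 treats a cumulative count.

Write $v_j=J^*(\vartheta_j)$, $b_j=b_{\vartheta_j}$ and $\lambda_j=\lambda(n_j)$. Unless stated otherwise, our results cover both of the following evaluations.

- **Exact evaluation**, under Assumption 2.2. Take $G_j(\theta)=J_{\pi_j}(\theta)$ and $m=8D\lceil\log_2(3DK)\rceil$.
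- **Block evaluation**, with no further assumption. Take $m=2D$ and
$$G_j(\theta)=\frac1m\,\mathbb E^{\theta,\pi_j}\Big[\sum_{i=0}^{m-1}r(s'_i,\pi_j(s'_i))+b_j(s'_m)-b_j(s'_0)\Big],$$
where $s'_0$ is the state in which block $j$ began. This version does not need to know $T$.

In both cases $G_j\in[1/2,5/2]$. Define the *gap*, the *prediction error* and the *switching probability* by
$$\Delta_j(\theta)=(J^*(\theta)-G_j(\theta))_+,\qquad \epsilon_j(\theta)=|v_j-G_j(\theta)|,$$
$$q_j(\theta)=1-\exp\big(-\lambda_j(\log J^*(\theta)-\log G_j(\theta))_+\big).$$
Without an argument, $\Delta_j$ and $\epsilon_j$ are evaluated at $\theta_*$. The positive part in the exponent lies between $\Delta_j(\theta)/2$ and $2\Delta_j(\theta)$, and $\Delta_j(\theta)\le3/2$. Therefore
$$\tfrac14\min\{1,\lambda_j\Delta_j(\theta)\}\le q_j(\theta)\le2\lambda_j\Delta_j(\theta),\qquad q_j(\theta)\ge\tfrac14\min\{1,\lambda_j\}\Delta_j(\theta).\tag{4}$$

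Let $\mathcal F_j$ be the learner's history at the start of block $j$, including its past random choices. Let $\mathcal F_j^+$ also include the transitions of that block. The conditional laws of $\theta_*$ given these histories are $\nu_{j-1}$ and $\nu_j$, where $\nu_0$ is the prior. Hence
$$\mathbb E[X_j\mid\mathcal F_j^+]=\int q_j\,d\nu_j=\mathbb E[q_j(\theta_*)\mid\mathcal F_j^+].\tag{5}$$

## 4 Main Results

### 4.1 Stability of the Update Rule

The next three lemmas use no concentration inequality. The first bounds regret by switches. The other two bound switches by prediction errors.

**Lemma 4.1.** We have $\mathrm{Reg}\le m\,\mathbb E\sum_j\Delta_j+DM$. For any $\mathcal F_j$-measurable indicators $I_j$,
$$\mathbb E\sum_jI_j\Delta_j\le4\,\mathbb E\sum_j\frac{I_jX_j}{\min\{1,\lambda_j\}}.$$

*Proof.* Condition on $\mathcal F_j$ and $\theta_*$. Under block evaluation, the reward of block $j$ plus the increment of $b_j$ across it has expectation $mG_j(\theta_*)$. Under exact evaluation, the same holds with $b_j$ replaced by the solution of (3) for the reward of $\pi_j$ in $\theta_*$. In either case the increments telescope to at most $D$ per run. This proves the first claim. The second follows from (4) and (5). ∎

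Let $\Phi(p)=\log(1+Kp)$. On $[0,1]$ this function is increasing and concave, with values in $[0,\iota]$.

**Lemma 4.2.** Let $Y$ be a real random variable and $F(y)=\mathbb P(Y>y)$. Let $g:\mathbb R\to[0,1]$ be nondecreasing and zero on $(-\infty,v]$. Then
$$\mathbb E\big[g(Y)\big(\Phi(F(v))-\Phi(F(Y))\big)\big]\ge\tfrac14\big(\mathbb Eg(Y)-1/K\big).$$

*Proof.* Put $\bar g=\mathbb Eg(Y)\le F(v)$. The left side is nonnegative, so we may assume $\bar g>1/K$. For an independent copy $Y'$, symmetry and monotonicity give
$$\mathbb E[g(Y)F(Y)]=\mathbb E[g(Y)\mathbf 1\{Y'>Y>v\}]\le\mathbb E[g(Y)\mathbf 1\{Y>Y'>v\}].$$
The last two expectations sum to at most $\bar gF(v)$. Thus $\mathbb E[g(Y)F(Y)]\le\bar gF(v)/2$. By Jensen's inequality under the law weighted by $g/\bar g$, the left side of the lemma is at least
$$\bar g\log\frac{1+KF(v)}{1+KF(v)/2}\ge\bar g\log\frac43\ge\frac{\bar g}4.\qquad∎$$

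**Lemma 4.3.** For any $\mathcal F_j$-measurable indicators $I_j$,
$$M\lesssim\iota\Big(1+\mathbb E\sum_jI_j\lambda_j\epsilon_j+\mathbb E\sum_j(1-I_j)X_j\Big).$$

*Proof.* Let $F_j(v)=\nu_j\{\theta:J^*(\theta)>v\}$, and define
$$H_j=\Phi(F_{j-1}(v_j)),\qquad H_j^+=\Phi(F_j(v_j)).$$
Since $\mathbb E[F_j(v_j)\mid\mathcal F_j]=F_{j-1}(v_j)$, concavity gives $\mathbb EH_j^+\le\mathbb EH_j$. Consequently
$$\sum_j\mathbb E[H_j^+-H_{j+1}]\le\iota.\tag{6}$$
By the update rule,
$$\mathbb E[H_j^+-H_{j+1}\mid\mathcal F_j^+]=\int q_j(\theta)\big[\Phi(F_j(v_j))-\Phi(F_j(J^*(\theta)))\big]\,\nu_j(d\theta).\tag{7}$$

Compare $q_j$ with $g(y)=1-\min\{1,v_j/y\}^{\lambda_j}$, the switching probability that would apply if the prediction $v_j$ were correct. This function is nondecreasing and vanishes for $y\le v_j$. Moreover,
$$|q_j(\theta)-g(J^*(\theta))|\le\lambda_j|\log G_j(\theta)-\log v_j|\le2\lambda_j\epsilon_j(\theta).$$
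Write $\bar q_j=\int q_j\,d\nu_j$. By Lemma 4.2, expression (7) is at least
$$\frac{\bar q_j}4-\frac1{4K}-2\Big(\iota+\frac14\Big)\lambda_j\int\epsilon_j(\theta)\,\nu_j(d\theta).$$
It is also at least $-\iota\bar q_j=\bar q_j/4-(\iota+1/4)\bar q_j$. Use the first bound when $I_j=1$ and the second when $I_j=0$. Then apply (5) and (6). ∎

### 4.2 Regret Bound Analysis

Let $\tau(t)$ be the starting time of the run containing $t$. Call $t$ *fresh* if
$$N_t(s,a)<2\max\{1,N_{\tau(t)}(s,a)\}\quad\text{for all }(s,a).$$
A block is fresh if its first time is fresh. This notion is used only in the analysis.

Fresh times form an initial segment of each run. Each count can double at most $\log_2T$ times, so
$$\text{at most }SA\log_2T\text{ runs contain a time that is not fresh.}\tag{8}$$
Let $I_j^L$ indicate that block $j$ is fresh and $n_j\le L$. Put $Z_L=\mathbb E\sum_jI_j^L\epsilon_j$. The following estimate is proved in Appendix A.

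**Lemma 4.4.** For every integer $L\ge1$, we have $Z_L\lesssim\iota\sqrt{dDK}+\iota^2d$. If $\alpha\le0$, then also
$$Z_L\lesssim\iota\sqrt{SA\min\{K,LM\}}+\iota\sqrt{dM/\lambda(L)}+\iota^2d.$$

Together with Lemma 4.3, this gives an inequality that can be solved for $M$.

**Theorem 4.5.** Let $\alpha\le0$ and $y=\max\{1,K/(Sd)\}$. For every prior, $M\lesssim\iota^6d\,y^{\sigma(\alpha)}$. If also $\alpha\ge-1$, then $\mathrm{Reg}\lesssim\iota^6md\,y^{\rho(\alpha)}$. In particular, for $-1/2\le\alpha\le0$,
$$\mathrm{Reg}=\tilde O\big(\sqrt{DSAT}+DS^2A\big),$$
and for $\alpha=-1/2$ we have $M=\tilde O(S^2A)$.

*Proof.* Apply Lemma 4.3 with $I_j$ indicating freshness. Group the ages into $[1,S]$ and the intervals $(2^{i-1}S,2^iS]$ for $i\ge1$. By (8),
$$M\lesssim\iota^2SA+\iota\sum_{i=0}^{\lceil\log_2K\rceil}2^{i\alpha}Z_{2^iS}.$$
Put $\beta=\min\{-\alpha,1/2\}$. Since $K\le Sdy$,
$$2^{i\alpha}\sqrt{SA\min\{K,2^iSM\}}\le\sqrt{SA}\,K^{1/2-\beta}(SM)^\beta\le d\,y^{1/2-\beta}(M/d)^\beta.$$
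Also $\lambda(2^iS)=2^{i\alpha}\le1$. Lemma 4.4 therefore gives
$$M/d\lesssim\iota^3y^{1/2-\beta}(M/d)^\beta+\iota^3\sqrt{M/d}+\iota^4.$$
Whichever term on the right is largest,
$$M/d\lesssim\iota^6y^{(1-2\beta)/(2-2\beta)}=\iota^6y^{\sigma(\alpha)}.$$

Now let $a=-\alpha\in[0,1]$. The lengths of completed runs satisfy $\sum_jX_jn_j\le K$. Lemma 4.1 and Hölder's inequality yield
$$\mathbb E\sum_j\Delta_j\le4\,\mathbb E\sum_jX_j\lceil n_j/S\rceil^a\le4M^{1-a}(M+K/S)^a\lesssim\iota^6d\,y^{(1-a)\sigma(\alpha)+a}.$$
The last exponent is $\max\{1/2,a\}=\rho(\alpha)$. Lemma 4.1 now gives the regret bound, since $D\le m$ and $\sigma\le\rho$. Finally, $md\sqrt y\le\sqrt{mSAT}+md$ and $m=\tilde O(D)$. ∎

We next treat positive powers and show that every exponent is attained.

**Theorem 4.6.** Fix $\alpha\in\mathbb R$.

1. For fixed $S,A,D$, uniformly over priors, $\mathrm{Reg}=\tilde O(T^{\rho(\alpha)})$ and $M=\tilde O(T^{\sigma(\alpha)})$.
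2. For $S=4$, $A=2$, $D=4$ and every large $K$, there is a two-point prior with $\mathrm{Reg}=\tilde\Omega(T^{\rho(\alpha)})$ and $M=\tilde\Omega(T^{\sigma(\alpha)})$. Its models have diameter at most $4$ and satisfy Assumptions 2.1 and 2.2.

*Proof.* **Upper bounds.** For $\alpha\le0$, use Theorem 4.5 and $\mathrm{Reg}\le T$. For $\alpha>0$, apply Lemma 4.3 with $I_j=I_j^L$ and $L=\lceil K^{1/(2+2\alpha)}\rceil$. At most $K/L$ runs are longer than $L$ blocks. Thus (8) and Lemma 4.4 give
$$M=\tilde O\big(L^\alpha\sqrt K+K/L\big)=\tilde O(K^{\sigma(\alpha)}).$$
Lemma 4.1 gives $\mathrm{Reg}\le5mM$.

**The instance.** States are pairs $(i,z)\in\{1,2\}\times\{0,1\}$, actions are $a\in\{1,2\}$, and
$$r((i,z),a)=1+\tfrac12z+\tfrac12\mathbf 1\{a=i\}.$$
Fix $\delta\in(0,1/4]$. In model $k\in\{1,2\}$, action $a$ leads to $(a,1)$ with probability $\frac12+\delta\mathbf 1\{a=k\}$, and otherwise to $(a,0)$. The prior is uniform.

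Equation (1) is solved by
$$J^*=\tfrac74+\tfrac\delta2,\qquad b(i,z)=\tfrac12z+\tfrac12\mathbf 1\{i=k\}.$$
The optimal policy always plays $k$, and
$$\zeta((i,z),a)=\mathbf 1\{a\ne k\}\big(\tfrac\delta2+\mathbf 1\{i=k\}\big).\tag{9}$$
The diameter bound and both assumptions follow directly. For either evaluation,
$$\Delta_j(\theta)=\tfrac\delta2\mathbf 1\{\theta\ne\vartheta_j\}.$$

**The case $\alpha<-1/2$.** Set $\Lambda=\sum_{n\le K}\lambda(n)$ and $\delta=1/(4\Lambda)$. The first model is wrong with probability $1/2$. Given this, (4) shows that the first run lasts all $K$ blocks with probability at least $1-\delta\Lambda=3/4$. By (2) and (9),
$$\mathrm{Reg}\ge\frac{3T}{64\Lambda}-1.$$
Here $\Lambda\lesssim K^{1+\alpha}$ if $\alpha>-1$, and $\Lambda\lesssim\log K$ otherwise. The switching bound is just $M\ge1$.

**The case $\alpha\ge-1/2$.** Set $\delta=1/(8\sqrt T)$. The posterior probability $\xi$ of model 1 is a martingale. Each possible observation has probability at least $1/4$, so Bayes' rule bounds its increments by $4\xi(1-\xi)\delta\le\delta$. By Doob's maximal inequality, $\xi$ stays in $[1/4,3/4]$ throughout with probability at least $1-16T\delta^2=3/4$.

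Call a block *balanced* if $\xi$ has stayed in this interval up to its end. By (4), a balanced block of age $n$ ends in a switch with conditional probability at least
$$h_n=\tfrac1{32}\min\{1,\delta\lambda(n)\}.$$
Keeping the terms with $i\ge n/2$ shows that $\sum_{i\le n}h_i\gtrsim\min\{n,\delta n^{1+\alpha}\}$. Given the history at its start, the expected number of balanced blocks in a run is therefore at most
$$\sum_{n\ge1}\exp\Big(-\sum_{i<n}h_i\Big)\lesssim\delta^{-1/(1+\alpha)}.$$
The expected total number of balanced blocks is at least $3K/4$. Hence
$$M\gtrsim K\delta^{1/(1+\alpha)}\gtrsim T^{\sigma(\alpha)}/m.$$

Whenever $\xi\in[1/4,3/4]$, the next action is wrong with conditional probability at least $1/4$. Thus $\mathrm{Reg}\ge3\delta T/32-1=\Omega(\sqrt T)$, which settles $\alpha\le0$.

Finally, switches alternate between the two models. Every second switch leaves the true optimal policy, and by (9) the following step has Bellman gap at least one. Discarding a possible switch after block $K$ gives $\mathrm{Reg}\ge(M-5)/2$. This settles $\alpha>0$. ∎

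**Remark 4.7.** A cumulative linear count does worse. Take $\alpha=1$, and let $n_j$ count all blocks so far that used $\pi_j$. In the last instance, all but at most $K/4$ blocks have $n_j\ge K/8$. For large $K$, each such balanced block ends in a switch with probability at least $1/32$. Hence $M\ge K/64$ and $\mathrm{Reg}=\tilde\Omega(T)$.

The loss for $\alpha>0$ comes from travel between regions occupied by different policies. It disappears when every policy visits every state. The proof is in Appendix B.

**Theorem 4.8.** Suppose Assumption 2.3 holds and exact evaluation is used. For fixed $S,A,D$ and any fixed $\alpha\ge-1/2$, we have $\mathrm{Reg}=\tilde O(\sqrt T)$ uniformly over priors.

## 5 Conclusion

The posterior weight is enough to schedule posterior sampling. With an exponent between a constant and the inverse square root of the policy's age, it gives minimax leading regret for every prior. Faster decay keeps bad policies too long, and polynomial growth causes too many switches.

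Lemmas 4.1–4.3 do not use visit counts. Extending the method to larger model classes would mainly require a replacement for Lemma 4.4. Our guarantees are Bayesian, and we have not optimized their logarithmic factors.

## Appendix A. The Prediction Error

We prove Lemma 4.4. For a time $t$ in block $j$, put $e_t=(\vartheta_j-\theta_*)b_j(s_t,a_t)$. Equation (1) gives
$$r_t+\theta_*b_j(s_t,a_t)-b_j(s_t)=v_j-e_t.\tag{10}$$
Let $\mathcal T$ be the set of fresh times in blocks of age at most $L$. Put $\mathcal E=\mathbb E\sum_{t\in\mathcal T}|e_t|$.

**Step 1: reduction to one-step errors.** Condition on $\mathcal F_j$ and $\theta_*$. Let block $j$ start at time $t_j$. Let $P$ be the chain of $\pi_j$ in $\theta_*$, and put $f=r(\cdot,\pi_j(\cdot))+Pb_j-b_j$.

There is a probability vector $w$ supported on $\{0,\dots,m-1\}$ such that
$$w_i\le\frac2m,\qquad\sum_{i\in\mathbb Z}|w_i-w_{i-1}|\le\frac4m,\qquad\Big|G_j(\theta_*)-\sum_iw_iP^if(s_{t_j})\Big|\le\frac1K.\tag{11}$$
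For block evaluation, take $w$ uniform.

For exact evaluation, let $k=m/(8D)$. Convolve the uniform law on $\{0,\dots,m/2-1\}$ with $k$ copies of the uniform law on $\{0,\dots,4D-1\}$. The first two bounds survive convolution. By (3), the operator $\frac1{4D}\sum_{i<4D}P^i$ contracts spans by a factor of at least two. Thus $\sum_iw_iP^if$ has span at most $3D\,2^{-k}\le1/K$. Its stationary mean is $J_{\pi_j}(\theta_*)$, which proves (11).

Set $Y_i=r_{t_j+i}+b_j(s_{t_j+i+1})-b_j(s_{t_j+i})-v_j$. By (11), $\epsilon_j\le|\mathbb E\sum_iw_iY_i|+1/K$ under our conditioning. Let $\kappa$ be the first $i$ for which $t_j+i$ is not fresh, with $\kappa=m$ if the block has no such time. Freshness of a time is known at that time, so (10) gives
$$\mathbb E\sum_{i<\kappa}w_iY_i=-\mathbb E\sum_{i<\kappa}w_ie_{t_j+i}.$$
Summation by parts gives, on every path,
$$\Big|\sum_{i\ge\kappa}w_iY_i\Big|\le(1+6D/m)\mathbf 1\{\kappa<m\}\le4\cdot\mathbf 1\{\kappa<m\}.$$
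By (8), at most $SA\log_2T$ fresh blocks have $\kappa<m$. Summing over blocks yields
$$Z_L\le2\mathcal E/m+4SA\log_2T+1.\tag{12}$$

**Step 2: concentration.** Let $\hat\theta_t$ be the empirical kernel before time $t$. Call $\theta$ *plausible at $t$* if
$$|(\hat\theta_t-\theta)f(s,a)|\le C_0\Big(\sqrt{\operatorname{Var}_{\theta(\cdot|s,a)}(f)\,\iota/N}+\iota/N\Big)$$
whenever $N=N_t(s,a)\ge1$ and $f$ is either $b_\theta/D$ or the indicator of a state.

Condition on $\theta_*$ and apply Bernstein's inequality to the successive transitions from each pair. For a large absolute constant $C_0$, a union bound shows that $\theta_*$ is always plausible except with probability $T^{-4}$.

At each draw, the history and the draw have the same joint law as the history and $\theta_*$ (Osband et al., 2013). Let $\mathcal G$ be the event that $\theta_*$ is always plausible and that all $K+1$ draws are plausible when drawn. Then $\mathbb P(\mathcal G^c)\le(K+2)T^{-4}\le T^{-3}$. Since $\mathcal G$ covers every draw, it covers the accepted ones.

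Work on $\mathcal G$. Let $p,p',\hat p$ be the rows of $\theta_*,\vartheta_j,\hat\theta_{\tau(t)}$ at $(s_t,a_t)$. Put $V_t=\operatorname{Var}_p$ and $x_t=\iota/\max\{1,N_{\tau(t)}(s_t,a_t)\}$. When the count is positive, decompose
$$e_t=(p'-\hat p)b_j+(\hat p-p)b_*+(\hat p-p)(b_j-b_*).$$
The coordinate bounds imply $p'(s)\lesssim p(s)+x_t$. Hence
$$\operatorname{Var}_{p'}(b_j)\lesssim V_t(b_j)+SD^2x_t\lesssim V_t(b_*)+V_t(b_j-b_*)+SD^2x_t.$$
Plausibility bounds the first two terms of the decomposition. For the third, center $b_j-b_*$ under $p$, then use the coordinate bounds and Cauchy–Schwarz. Altogether,
$$|e_t|\lesssim\sqrt{x_tV_t(b_*)}+\sqrt{Sx_tV_t(b_j-b_*)}+SDx_t.$$
This also holds for a zero count, since $|e_t|\le D$.

At fresh times $x_t\le2\iota/(N_t(s_t,a_t)+1)$, so $\sum_{\mathcal T}x_t\lesssim SA\iota^2$. The event $\mathcal G^c$ contributes at most one to $\mathcal E$. Cauchy–Schwarz now gives
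$$\mathcal E\lesssim\iota\sqrt{SA\,\mathcal V_1}+\iota\sqrt{d\,\mathcal V_2}+\iota^2Dd,\tag{13}$$
where $\mathcal V_1=\mathbb E\sum_{\mathcal T}V_t(b_*)$ and $\mathcal V_2=\mathbb E\sum_{\mathcal T}V_t(b_j-b_*)$. Both are at most $D^2T$. With (12), this proves the first bound of the lemma.

**Step 3: variances.** Let $\alpha\le0$. Suppose $u$ takes values in $[0,2D]$ and is determined by $\theta_*$ and the model of the current run. Then
$$V_t(u)\le p(u^2)-u(s_t)^2+4D\,(u(s_t)-pu)_+.$$
The set $\mathcal T$ meets each run in an initial segment, and membership of $t$ is known at time $t$. The first two terms therefore telescope in expectation:
$$\mathbb E\sum_{\mathcal T}V_t(u)\le4D^2M+4D\,\mathbb E\sum_{\mathcal T}(u(s_t)-pu)_+.$$

For $u=D-b_*$, equation (1) gives $u(s_t)-pu\le J^*(\theta_*)-r_t\le1$. Since $\mathbb E|\mathcal T|\le m\min\{K,LM\}$,
$$\mathcal V_1\lesssim D^2M+Dm\min\{K,LM\}.$$

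For $u=D+b_j-b_*$, equations (1) and (10) give
$$u(s_t)-pu\le J^*(\theta_*)-v_j+e_t\le\Delta_j+\epsilon_j+|e_t|.$$
Every time in $\mathcal T$ lies in a block with $I_j^L=1$. Lemma 4.1 gives $\mathbb E\sum_jI_j^L\Delta_j\le4M/\lambda(L)$. Thus
$$\mathcal V_2\lesssim D^2M+D\big(mM/\lambda(L)+mZ_L+\mathcal E\big).$$

Put $z=\mathcal E/m$. Substitute these estimates and (12) into (13), using $D\le m$ and $\lambda(L)\le1$:
$$z\lesssim\iota\sqrt{SA\min\{K,LM\}}+\iota\sqrt{dM/\lambda(L)}+\iota\sqrt{dz}+\iota^2d.$$
Young's inequality absorbs $\iota\sqrt{dz}$ into the left side and the last term. Equation (12) completes the proof. ∎

## Appendix B. Regret When All States Are Reachable

We prove Theorem 4.8. By Theorem 4.5 we may assume $\alpha>0$. In this appendix, constants may depend on $S,A,D$ and $\alpha$. Put $\gamma=\alpha/(1+\alpha)$.

**Step 1: confidence widths.** For a block $j$ whose run starts at time $\tau$, define
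$$\omega_j=C_1D\max_s\sqrt{\frac{S\iota}{\max\{1,N_\tau(s,\pi_j(s))\}}}.$$
This is $\mathcal F_j$-measurable and constant along the run.

Averaging (10) under the stationary law gives
$$\epsilon_j\le D\max_s\|(\vartheta_j-\theta_*)(\cdot|s,\pi_j(s))\|_1.$$
By the coordinate bounds of Appendix A, $\epsilon_j\le\omega_j$ on $\mathcal G$ if $C_1$ is large.

By Markov's inequality, block $j$ visits a state maximizing $\omega_j$ with probability at least $1/2$. At any time $t$ in a fresh block, $N_t(s,a)+1\le(m+2)\max\{1,N_\tau(s,a)\}$. Also $\sum_t(N_t(s_t,a_t)+1)^{-1/2}\le2\sqrt{SAT}$. Therefore
$$\mathbb E\sum_{j\text{ fresh}}\omega_j=\tilde O(\sqrt T).\tag{14}$$

**Step 2: a weighted record potential.** With $F_j$ as in Lemma 4.3, define for $v\ge1$
$$\Psi_j(v)=\int_0^\infty\Phi(F_j(v+y))\,\gamma y^{\gamma-1}\,dy.$$
The integrand vanishes for $y\ge1$, so $\Psi_j\in[0,\iota]$. The function $\Psi_j$ is nonincreasing. Since $y^{\gamma-1}$ decreases, $\Psi_j(v-w)\le\Psi_j(v)+\iota w^\gamma$ whenever $0\le w\le v-1$. As in (6), concavity gives
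$$\sum_j\mathbb E[\Psi_j(v_j)-\Psi_j(v_{j+1})]\le\iota.\tag{15}$$

By (8), switches after nonfresh blocks increase the potential by $\tilde O(1)$ in total. Draws with $\epsilon_j(\theta)>\omega_j$ have expected posterior mass at most $T^{-3}$, so they change the following estimates by $O(1)$ in total. Consider a fresh block and a draw with $\epsilon_j(\theta)\le\omega_j$. Write $U_j(\theta)=J^*(\theta)-v_j$.

If $U_j(\theta)<0$, then $J^*(\theta)\ge J_{\pi_j}(\theta)\ge v_j-\omega_j$ and $\Delta_j(\theta)\le\omega_j$. Such draws increase the potential, in conditional expectation, by at most
$$\iota\,\omega_j^\gamma\min\{\bar q_j,\,2n_j^\alpha\omega_j\}.$$
This is at most $2\iota\omega_j$ if $n_j\le\omega_j^{\gamma-1}$, and at most $\iota\bar q_jn_j\omega_j$ otherwise. Since
$$\sum_{j\text{ fresh}}X_jn_j\omega_j\le\sum_{j\text{ fresh}}\omega_j,$$
the total expected increase is $\tilde O(\sqrt T)$ by (5) and (14).

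If $U_j(\theta)\ge0$, a switch cannot increase any part of the integrand. For $y\ge2\omega_j$ and $U_j(\theta)>y$, inequality (4) gives
$$q_j(\theta)\ge\tfrac18\min\{1,\lambda_jU_j(\theta)\}.$$
Apply Lemma 4.2 at threshold $v_j+y$, with this lower bound times $\mathbf 1\{U_j(\theta)>y\}$ as $g$. Use $F_j(J^*(\theta)+y)\le F_j(J^*(\theta))$, and integrate over $2\omega_j\le y\le1$. The conditional expected decrease is at least
$$\frac{1-2^{-\gamma}}{32}\int_{\{U_j(\theta)\ge4\omega_j\}}\min\{1,\lambda_jU_j(\theta)\}\,U_j(\theta)^\gamma\,\nu_j(d\theta)-\frac1{4K}.$$
Writing $U_j=U_j(\theta_*)$, we conclude from (15) that
$$\mathbb E\sum_{j\text{ fresh}:\ U_j\ge4\omega_j}\min\{1,\lambda_jU_j\}\,U_j^\gamma=\tilde O(\sqrt T).\tag{16}$$

**Step 3: summing the gaps.** Consider a run with $k\ge1$ fresh blocks. The quantities $\Delta,U,\omega$ are constant along it, and $\Delta\le U+\omega$ on $\mathcal G$. There are three cases.

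- If $U<4\omega$, then $k\Delta\le5k\omega$, which is covered by (14).
- If $U\ge4\omega$ and $U>k^{-1-\alpha}/8$, then $k^\alpha U^\gamma\gtrsim1$. The last $\lceil k/2\rceil$ fresh blocks contribute at least a constant times $k\min\{U^\gamma,k^\alpha U^{1+\gamma}\}\gtrsim k\Delta$ to the sum in (16).
- Otherwise, $k\Delta\le2kU\le k^{-\alpha}/4$.

For the third case, (4), (5) and (8) give
$$\mathbb E\sum_{\text{runs}}k^{-\alpha}\le1+SA\log_2T+\mathbb E\sum_jX_jn_j^{-\alpha}\le1+SA\log_2T+2\,\mathbb E\sum_j\Delta_j.$$
By Lemma 4.1 and (8), nonfresh blocks contribute at most $4SA\log_2T$ to $\mathbb E\sum_j\Delta_j$. The event $\mathcal G^c$ contributes at most one. Hence
$$\mathbb E\sum_j\Delta_j\le\tilde O(\sqrt T)+\tfrac12\,\mathbb E\sum_j\Delta_j,$$
and so $\mathbb E\sum_j\Delta_j=\tilde O(\sqrt T)$.

Finally, $\Delta_j$ is the stationary mean of $\zeta(\cdot,\pi_j(\cdot))$. Under Assumption 2.3, each state has mean return time at most $D+1$, and therefore stationary probability at least $1/(D+1)$. Thus $\zeta(s,\pi_j(s))\le(D+1)\Delta_j$ for every $s$. Equation (2) gives
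$$\mathrm{Reg}\le(D+1)\,m\,\mathbb E\sum_j\Delta_j+D=\tilde O(\sqrt T).\qquad∎$$
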